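\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On the smallest section radius in Wicksell's corpuscle problem\\
for ergodic sphere systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary ergodic system of spheres in $\R^n$ is cut by one uniformly
oriented $k$-plane. We compare the law of the smallest section radius in a
large window with the Weibull law that holds for independent radii. If the
sphere radii have finite moments of orders $n-k$ and $n-k-2$, the asymptotic
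Kolmogorov distance is exponentially small in $n$, uniformly over all such
systems. Up to polynomial factors the worst case is $(4/(3\sqrt3))^n$, and
this rate is attained by hyperplane sections of a lattice packing. In
codimension at least two the distance is at most $2\cdot0.76^{\,q}$, where
$q=\max\{n,\,k(n-k-1)+1\}$.
\end{abstract}

\section{Wicksell's problem for a single section}
\label{sec:problem}

Let $X$ be a stationary ergodic point process of spheres $(\xi,u)$ with
distinct centres $\xi\in\R^n$ and radii $u>0$. Denote its intensity by
$\gamma\in(0,\infty)$ and its radius distribution by $F$, and put
$M_j=\int u^j\,dF(u)$. We cut $X$ with an independent, uniformly distributed
linear subspace $E$ of dimension $k\in\{1,\ldots,n-1\}$. (For isotropic $X$
any fixed subspace will do.) Write $r=n-k$ and assume $M_r<\infty$. The
spheres seen in $E$ are called profiles, and we observe those centred in the
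ball of radius $T$ about the origin. Their mean number is
$m_T=\gamma\kappa_k\kappa_rM_rT^k$, where $\kappa_j$ is the volume of the
unit ball $B^j$. The mean number of those with radius at most $t$ is
$m_TF^{(r)}(t)$, where
\begin{equation}
 \label{eq:wicksell}
 F^{(r)}(t)=\frac1{M_r}\int_0^\infty
 \bigl[u^r-(u^2-t^2)_+^{r/2}\bigr]\,dF(u)
\end{equation}
is Wicksell's transform \cite{wick} of $F$.

The upper tail of the Wicksell transform was studied by Drees and Reiss
\cite{dr}, and the lower tail by K\"otzer and Molchanov \cite{km}. The latter
proved that if $F$ belongs to a domain of attraction for minima, then
$F^{(r)}$ is attracted to a Weibull law $H_{2,\beta}(x)=1-\exp(-x^\beta)$.
Here $\beta=2$, unless $r=1$ and $F$ varies regularly at zero with index less
than one. This describes the minimum of \emph{independent} profile radii. But
the profiles in one section of a packing are dependent, and in a crystal the
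dependence does not decay at all. We ask how wrong the Weibull law can be for
the smallest radius $W_T$ that is actually observed. (If no profile is
observed, put $W_T=\infty$.)

Call $X$ \emph{admissible} if, in addition, $M_{r-2}<\infty$. This is
automatic for $r\ge2$. The integrand in (\ref{eq:wicksell}) is at most
$ru^{r-2}t^2$ and is equivalent to $\frac r2u^{r-2}t^2$ as $t\downarrow0$.
For admissible $X$ we therefore have $m_TF^{(r)}(xa_T)\to x^2$, where
\[
 a_T=\bigl(\tfrac r2\,\gamma\kappa_k\kappa_rM_{r-2}T^k\bigr)^{-1/2}.
\]
So independence would give the limit $H_{2,2}$ for
$G_T(x)=\P(W_T\le xa_T)$. The largest possible error is
\[
 \Delta_{n,k}=\sup_{X\text{ admissible}}\ \limsup_{T\to\infty}\
 \sup_{x>0}\,|G_T(x)-H_{2,2}(x)|\,.
\]
We prove that, with an absolute constant $C$,
\begin{align*}
 n^{-C}\theta^n\le\Delta_{n,n-1}&\le n^C\theta^n,
 &\theta&=\frac4{3\sqrt3}=0.7698\ldots,\\
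 \Delta_{n,k}&\le2\cdot0.76^{\,q},
 &q&=\max\{n,\,k(r-1)+1\},\quad r\ge2\,.
\end{align*}
The lower bound comes from equal spheres on the cubic lattice. Thus, on the
exponential scale, no admissible system is worse than a crystal. The
difference between $r=1$ and $r\ge2$ is already visible in $\R^3$. There the
asymptotic error at $x$ is at most $x^6/6$ for line sections, while for plane
sections it is at most $x^4/2$ and can have order $x^4$ as $x\downarrow0$.
Finally, for $r=1$ and every $F$ with $M_1<\infty=M_{-1}$, the prediction
from independent radii fails completely for some ergodic system. These results
are Theorems \ref{th:all}, \ref{th:hyper} and \ref{th:moment}.

Poisson approximation for dependent particle systems usually rests on weak
dependence, such as the subcriticality condition of Last and Otto \cite{lo}.
For lattice points in thin random sets, non-Poisson limits were obtained by
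Marklof \cite{mar} and by Marklof and Str\"ombergsson \cite{ms}; their general
theory \cite{ms2} also covers quasicrystals. Closest to our bounds is the
approximate Poisson behaviour of Haar-random lattices in high dimension, due to
Rogers \cite{rog} and Schmidt \cite{sch} and developed further by S\"odergren
\cite{sod} and Klartag \cite{kla}. In particular, sieving with linearly
independent tuples goes back to Schmidt. That theory relies on explicit mean
value formulae for lattices, which also control the dependent tuples. A
general ergodic system has no such formulae, and our main task is to control
dependent tuples through independent ones. The moments of the independent
tuples are found by an averaging argument in the spirit of the work of
Davidson, Krickeberg and Kallenberg on stationary flat processes
\cite{hk,kal2}, where lattices again provide the exceptional examples
\cite{kal1}.

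\section{Affine dependence and Gram determinants}
\label{sec:geometry}

Let $Y$ be a finite subset of $B^k$. Its affinely independent subsets form a
matroid, and the words independent, basis and circuit refer to this matroid.
The rank $\rk Y$ is the dimension of the affine hull plus one, and every
circuit has at least three points. A coloop is a point lying in every basis.
Let $S_m$ be the number of independent $m$-subsets, with $S_0=1$, and put
$\chi=\sum_m(-1)^mS_m$. For $I\subset Y$ write
\[
 D(I)=\det(\langle y,y'\rangle)_{y,y'\in I}\,.
\]
Since all points have norm at most one, $D(I)$ cannot increase when $I$ is
enlarged. Note that $\theta^2=16/27$. Part (a) of the first lemma is
classical, see \cite{bj}.

\begin{lemma}
 \label{lem:chi}
 \textup{(a)} For every matroid of rank $d$ we have $0\le(-1)^d\chi\le S_d$,
 and $\chi=0$ if there is a coloop.

 \textup{(b)} If $\rk Y=3$ and $Y$ contains four points of which no three are
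 collinear, then $|\chi|\ge S_3/4$.
\end{lemma}

\begin{proof}
(a) Adding or removing a coloop pairs off the terms of $\chi$. In rank zero
$\chi=S_0=1$. If $e$ is neither a loop nor a coloop, then $\chi$ equals its
value for the deletion of $e$ (rank $d$) minus its value for the contraction
of $e$ (rank $d-1$), while the numbers of bases add up. Induction gives the
claim.

(b) Let $|Y|=a+4$. The triples containing exactly one, two and three of the
four points show that $S_3\ge2\binom a2+4a+4\ge\frac43\binom{a+3}2$. It
remains to note that $-\chi=S_3-\binom{a+3}2$.
\end{proof}

\begin{lemma}
 \label{lem:count}
 Let $\rk Y=d$ and $|Y|\ge d+t$. Let $\mathcal B$ be a family of bases such
 that every subset of $Y$ of size $d+t$ and rank $d$ contains a member of
 $\mathcal B$. Then $S_d\le\binom{d+t}t|\mathcal B|$.
\end{lemma}

\begin{proof}
Let $V$ be the number of such subsets. Each basis lies in
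$b=\binom{|Y|-d}t$ of them. Hence $bS_d\le\binom{d+t}tV$ and
$V\le b|\mathcal B|$.
\end{proof}

The next two lemmas show that dependence forces some independent subset to be
far from orthonormal.

\begin{lemma}
 \label{lem:circuit}
 Consider a circuit of $j$ points in $B^k$.

 \textup{(a)} Some $j-1$ of its points have $D\le\theta^2$. If $j=3$, some two
 have $D\le1/4$.

 \textup{(b)} Some $j-1$ of its points satisfy
 $|\sum c_iy_i|^2\le|c|^2/(j-1)$ with a vector $c\ne0$.
\end{lemma}

\begin{proof}
(a) The Gram matrix of the circuit is singular and has trace at most $j$. The
sum of its principal minors of order $j-1$ is the product of its $j-1$ largest
eigenvalues. So one of these minors is at most
$j^{-1}(j/(j-1))^{j-1}$. This equals $16/27$ for $j=4$ and is less than
$e/5<16/27$ for $j\ge5$. For $j=3$, label the points so that
$y_3=(1-a)y_1+ay_2$ with $0<a\le1/2$. Then
$D(\{y_1,y_3\})=a^2D(\{y_1,y_2\})\le1/4$.

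(b) In the affine dependence, omit the term whose coefficient has the smallest
modulus.
\end{proof}

\begin{lemma}
 \label{lem:corank}
 There is an integer $t_0\ge1$, not depending on $k$, such that every finite
 $Y\subset B^k$ with $|Y|\ge\rk Y+t_0$ has a basis with $D\le\theta^4$.
\end{lemma}

\begin{proof}
Put $\delta=\theta^4$ and suppose that all bases have $D>\delta$. Then all
pairs of points have $D>\delta$ as well. We bound $|Y|-\rk Y$ by an absolute
constant.

Choose a basis $\{b_1,\ldots,b_d\}$ with minimal $D$. Let $\Gamma$ be its Gram
matrix, with eigenvalues $\beta_i$. We have
\[
 \sum_i(\beta_i-1-\log\beta_i)+(d-\tr\Gamma)=-\log\det\Gamma<\log(1/\delta),
\]
and every term on the left is nonnegative. So the $\beta_i$ lie in a fixed
compact subset of $(0,\infty)$, on which
$(\beta-1)^2/\beta\le C(\beta-1-\log\beta)$. Let $h_i\le1$ be the distance
from $b_i$ to the linear span of the other basis points. Then
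\[
 \sum_i(h_i^{-2}-1)=\tr\Gamma^{-1}-d
 =\sum_i\frac{(\beta_i-1)^2}{\beta_i}+(d-\tr\Gamma)\le C'.
\]
Hence the size of $I=\{i:h_i^2<1-\delta/4\}$ is bounded by an absolute
constant.

Write a point $y\in Y$ outside the basis as an affine combination
$\sum a_ib_i$, and let $a_i\ne0$. Replacing $b_i$ by $y$ gives a basis and
multiplies $D$ by $a_i^2$, so $|a_i|\ge1$. In the linear span of the basis,
consider the line orthogonal to all $b_l$ with $l\ne i$. The projections of
$b_i$ and $y$ onto it have length at least $h_i$. If $i\notin I$, both points
are therefore within $\sqrt\delta/2$ of this line. This gives
$D(\{b_i,y\})\le\delta$, a contradiction.

Thus all points outside the basis lie in the unit ball of the span of
$\{b_i:i\in I\}$. They satisfy $|y-y'|^2\ge D(\{y,y'\})>\delta$, so their
number is bounded.
\end{proof}

We now estimate the probabilities of these configurations. The Gram matrix
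argument in (a) and (b) is familiar from lattice sieving \cite{her}.

\begin{lemma}
 \label{lem:random}
 Let $y_1,y_2,\ldots$ be independent and uniform in $B^k$.

 \textup{(a)} For fixed $j$ and $\delta\in(0,1)$ there is $C$ such that
 $\P(D(\{y_1,\ldots,y_j\})\le\delta)\le k^C\delta^{k/2}$ for large $k$.

 \textup{(b)} For large $k$,
 $\pi_k:=\P(|y_1+y_2-y_3|\le1)\ge k^{-7}\theta^k$.

 \textup{(c)} There is an absolute integer $L\ge3$ such that, for
 $d\le0.95k$,
 \[
  \P\Bigl(\Bigl|\sum_{i=1}^dc_iy_i\Bigr|^2\le|c|^2/L
  \text{ for some }c\ne0\Bigr)\le2e^{-2k}.
 \]
\end{lemma}

\begin{proof}
For $k>j$ the Gram matrix of $y_1,\ldots,y_j$ has density proportional to
$(\det\Gamma)^{(k-j-1)/2}$ on the positive definite matrices with diagonal
entries at most one, by \cite[Th.~2.1.14]{mui}. The normalising integral is at
most $C_j$, since $\det\Gamma\le1$. It is at least $c_jk^{-j(j+1)/2}$, as the
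matrices within $1/k$ of the identity show. This proves (a).

Let $\Gamma_*$ be the symmetric $3\times3$ matrix with unit diagonal, entry
$-1/3$ at $(1,2)$, and entries $1/3$ at $(1,3)$ and $(2,3)$. Its determinant is
$\theta^2$, and its quadratic form equals one at $(1,1,-1)$. The symmetric
matrices within $1/(10k)$ of $(1-1/k)\Gamma_*$ in each entry fill a set of
volume $(5k)^{-6}$. They have determinant $\theta^2+O(1/k)$ and lie in the
event in (b). This proves (b).

For (c), let $\tilde Q$ be a standard Gaussian $(k+2)\times d$ matrix, and let
$Q$ consist of its first $k$ rows. We may take for $y_i$ the $i$th column of
$Q$ divided by the norm of the $i$th column of $\tilde Q$. The inequality
$\P(\|\tilde Q\|>\sqrt{k+2}+\sqrt d+s)\le e^{-s^2/2}$ of
\cite[Th.~II.13]{ds} gives $\|\tilde Q\|\le5\sqrt k$ outside an event of
probability at most $e^{-2k}$. Put $\varepsilon=L^{-1/2}$. If this norm bound
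and the event in (c) both hold, then $|Qb|\le5\varepsilon\sqrt k$ for a unit
vector $b$. Hence $|Qb'|\le10\varepsilon\sqrt k$ for a point $b'$ of a fixed
$\varepsilon$-net of $S^{d-1}$ with at most $(3/\varepsilon)^d$ elements. For
each $b'$ this has probability at most
$(2\pi)^{-k/2}\kappa_k(10\varepsilon\sqrt k)^k\le(17\varepsilon)^k$. The sum
over the net is at most $(51\varepsilon^{1/20})^k$, which is below $e^{-2k}$
if $L$ is large enough.
\end{proof}

For general $r$, affine independence is replaced by linear independence of the
rank one matrices
\[
 v(y,\nu)=\nu\otimes(y,1)\in\R^{r\times(k+1)},\qquad
 y\in\R^k,\ \nu\in S^{r-1}.
\]
A nonzero linear functional vanishes at $v(y,\nu)$ only on a null set. So
almost all $m$-tuples of these matrices are independent if $m\le r(k+1)$. From
now on put
\begin{equation}
 \label{eq:q}
 q=\begin{cases}2,&r=1,\\ \max\{n,\,k(r-1)+1\},&r\ge2,\end{cases}
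\end{equation}
and note that $q\le r(k+1)$. The last lemma is essentially the generalised
trisecant lemma of algebraic geometry, see \cite{cc}. We include a proof.

\begin{lemma}
 \label{lem:secant}
 Let $r\ge2$ and $2\le m<q$. For almost all $(y_i,\nu_i)_{i\le m}$, no
 combination $\sum c_iv(y_i,\nu_i)$ with all $c_i\ne0$ has rank one.
\end{lemma}

\begin{proof}
If $m\le k+1$, the vectors $(y_i,1)$ are almost always independent. The rank of
the combination is then the dimension of the span of the $\nu_i$, which is
almost always at least two. The case $m\le r$ is symmetric. This covers $r=2$
and $k=1$. In the remaining cases $q=k(r-1)+1$, so we may assume
$r<m\le k(r-1)$.

The rank one matrices form a manifold $\Sigma$ of dimension $n$. The tuples
$(y_i,\nu_i,c_i)_{i\le m}$ with all $c_i\ne0$ and
$v_0=\sum c_iv(y_i,\nu_i)\in\Sigma$ form a semialgebraic set, hence a finite
union of smooth manifolds. Suppose that its projection to
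$(\R^k\times S^{r-1})^m$ has positive measure. By Sard's theorem, one of these
manifolds has a point at which the projection is a submersion and the $\nu_i$
span $\R^r$. At this point let $V$ be the sum of $T_{v_0}\Sigma$ and the span
of the $v(y_i,\nu_i)$. Both spaces contain $v_0$, so
\[
 \dim V\le n+m-1<r(k+1).
\]
Differentiate $v_0$ along a tangent vector whose projection moves only $y_i$.
This gives $\nu_i\otimes(\dot y,0)\in V$ for every $\dot y\in\R^k$. Hence $V$
contains $\nu_i\otimes\R^{k+1}$ for all $i$ and is the whole space, a
contradiction.
\end{proof}

\section{The process of small profiles}
\label{sec:process}

Call $X$ \emph{regular} if, for some $\rho\in(0,1)$, its radii lie in
$J=[\rho,1/\rho]$ and its centres are at least $\rho$ apart. From an admissible
$X$ we obtain a regular ergodic system $X^\rho$ by deleting the spheres that
have radius outside $J$ or another centre closer than $\rho$ to their own. Write
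$a_T^\rho$ and $G_T^\rho$ for the corresponding quantities. Then
$xa_T=x_\rho a_T^\rho$, where $x_\rho$ does not depend on $T$ and
$x_\rho\uparrow x$ as $\rho\downarrow0$ by monotone convergence. Counting the
deleted profiles in the mean gives
\begin{equation}
 \label{eq:trunc}
 \limsup_{T\to\infty}|G_T(x)-G_T^\rho(x_\rho)|\le x^2-x_\rho^2\,.
\end{equation}
This will reduce our upper bounds to regular systems.

In the rest of this section $X$ is regular, and constants may depend on $n$,
$X$ and the test functions. We fix $E=\R^k\times\{0\}$ and replace $X$ by $RX$,
where $R$ is an independent uniform rotation. The law of $RX$ is invariant
under all rigid motions. Write its centres as $\xi=(y,h)\in\R^k\times\R^r$. Put
$Z=\R^k\times S^{r-1}\times J$, and let $\Psi_T$ be the image of $RX$ in
$Z\times\R$ under
\begin{equation}
 \label{eq:scale}
 (y,h,u)\longmapsto\bigl(y/T,\ h/|h|,\ u,\ T^k(u-|h|)\bigr).
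\end{equation}
We denote the new coordinates by $(z,\tau)$, where $z=(y,\nu,u)$, and write
$v(z)=v(y,\nu)$. Let
\[
 \mu(dy,d\nu,du,d\tau)=\gamma u^{r-1}\,dy\,d\nu\,dF(u)\,d\tau,
\]
where $d\nu$ is surface measure (counting measure if $r=1$). The intensity
measure of $\Psi_T$ has density
$(1-\tau T^{-k}/u)^{r-1}\one\{\tau<uT^k\}$ with respect to $\mu$. Hence every
sequence $T\to\infty$ has a subsequence along which $\Psi_T$ converges in
distribution, in the vague topology. Let $\Psi$ be any such limit.

\begin{lemma}
 \label{lem:second}
 For continuous $f\ge0$ with compact support, $\E\Psi(f)=\mu(f)$ and
 $\operatorname{Var}\Psi(f)\le\mu(f^2)$. Almost surely $\Psi$ is simple and
 its points have distinct $y$-coordinates.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}
 \label{eq:pairs}
 \E\bigl[\Psi_T(f)^2-\Psi_T(f^2)\bigr]\to\mu(f)^2.
\end{equation}
Let $f_T$ be the composition of $f$ with (\ref{eq:scale}). By stationarity the
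left side equals $\int K_T\,d\Lambda$, where
\begin{align*}
 \Lambda(\cdot)&=\E\sum_{(\xi,u)\ne(\xi',u')\in X}
 \one\{\xi\in[0,1]^n,\ (\xi'-\xi,u,u')\in\cdot\},\\
 K_T(\zeta,u,u')&=\E\int f_T(\xi,u)f_T(\xi+R\zeta,u')\,d\xi\,.
\end{align*}
The last $r$ coordinates of a uniform point on $S^{n-1}$ have density
$g(b)=c_0(1-|b|^2)^{(k-2)/2}\one\{|b|<1\}$, where
$c_0=k\kappa_k/(n\kappa_n)$. So, with $\omega$ uniform on $S^{k-1}$,
\begin{equation}
 \label{eq:kernel}
 K_T=|\zeta|^{-r}\!\iiint f_T(y,h,u)\,g\Bigl(\frac{h'-h}{|\zeta|}\Bigr)\,
 \E f_T\bigl(y+\sqrt{|\zeta|^2-|h'-h|^2}\,\omega,h',u'\bigr)\,dy\,dh\,dh'.
\end{equation}
Here $\iint f_T\,dy\,dh\le C$, both $h$ and $h'$ are bounded, and $h'$ ranges
over a set of volume $O(T^{-k})$. Since $g$ is integrable, $K_T$ is bounded and
tends to zero for each $\zeta\ne0$. Moreover $K_T\le CT^{-k}|\zeta|^{-r}$ when
$|\zeta|$ exceeds a constant, and $K_T=0$ for $|\zeta|>CT$. Regularity gives
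$\Lambda(|\zeta|\le a)\le Ca^n$ for $a\ge1$. Dominated convergence for bounded
$\zeta$ and summation over dyadic shells now yield
\begin{equation}
 \label{eq:near}
 \limsup_{T\to\infty}\int_{|\zeta|\le\varepsilon T}K_T\,d\Lambda
 \le C\varepsilon^k.
\end{equation}
Put $\bar f(y,u)=u^{r-1}\iint f(y,\nu,u,\tau)\,d\nu\,d\tau$. Using polar
coordinates for $h$ and $h'$ in (\ref{eq:kernel}), we get, uniformly for
$|w|\ge\varepsilon$ and $u,u'\in J$,
\[
 T^nK_T(Tw,u,u')\to K(w,u,u')
 :=c_0|w|^{-r}\,\E\int\bar f(y,u)\bar f(y+|w|\omega,u')\,dy\,.
\]
For continuous $\psi$ with compact support, the mean ergodic theorem gives
\[
 T^{-n}\sum_{(\xi',u')\in X}\psi\bigl((\xi'-\xi)/T,u'\bigr)
 \to\gamma\iint\psi\,dw\,dF
\]
in $L^1$, uniformly in $\xi\in[0,1]^n$. As the number of centres in $[0,1]^n$
is bounded, $T^{-n}\Lambda(T\,dw,du,du')$ converges vaguely to
$\gamma^2\,dw\,dF(u)\,dF(u')$. Polar coordinates also give
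$\int K\,dw=\int\bar f(y,u)\,dy\int\bar f(y,u')\,dy$. Together with
(\ref{eq:near}) this proves (\ref{eq:pairs}).

In particular $\Psi_T(f)$ is bounded in $L^2$, so $\E\Psi(f)=\mu(f)$. Fatou's
lemma gives $\E[\Psi(f)^2-\Psi(f^2)]\le\mu(f)^2$, which is the variance bound.
By monotone approximation, $\E[\Psi(O)(\Psi(O)-1)]\le\mu(O)^2$ for bounded open
$O$. Cover a bounded range of $y$ by $O(\varepsilon^{-k})$ open cubes of side
$\varepsilon$. Then the mean number of pairs with equal $y$ in a bounded set is
seen to be $O(\varepsilon^k)$, hence zero.
\end{proof}

\begin{lemma}
 \label{lem:shear}
 For each $A\in\R^{r\times(k+1)}$ the law of $\Psi$ is invariant under
 $\sigma_A(z,\tau)=(z,\tau+\langle A,v(z)\rangle)$.
\end{lemma}

\begin{proof}
Write $A=(A_0,b)$ with $b\in\R^r$, and let $\hat A$ be the skew-symmetric map
$(y,h)\mapsto(-A_0^\top h,A_0y)$. Consider the rigid motion
$\xi\mapsto\exp(-T^{-k-1}\hat A)\xi-T^{-k}(0,b)$. For $y=O(T)$ and $h=O(1)$ it
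changes $y$ by $o(1)$ and sends $h$ to
\[
 h-T^{-k}(A_0y/T+b)+O(T^{-2k-1}).
\]
For bounded $\tau$ and large $T$ we have $|h|\ge\rho/2$. So, in the coordinates
(\ref{eq:scale}), this motion converges to $\sigma_A$ uniformly on compact
sets. Likewise its inverse converges to $\sigma_{-A}$. Since the motion
preserves the law of $RX$, the claim follows.
\end{proof}

Let $U_m\subset Z^m$ be the open set on which $v(z_1),\ldots,v(z_m)$ are
linearly independent.

\begin{lemma}
 \label{lem:moments}
 On $U_m\times\R^m$ we have $\E\Psi^{\otimes m}=\mu^{\otimes m}$.
\end{lemma}

\begin{proof}
Let $\phi\ge0$ be continuous with compact support in $U_m\times\R^m$, and put
$V(\Psi)=\Psi^{\otimes m}(\phi)$. Take a continuous, compactly supported
probability density $w$ on $\R^{r\times(k+1)}$, and set
\[
 V_\ell=\int V(\sigma_{\ell A}\Psi)\,w(A)\,dA,\qquad \ell\ge1.
\]
Let $\Psi^{[\ell]}$ place mass $1/\ell$ at $(z,\tau/\ell)$ for each
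$(z,\tau)\in\Psi$. By Lemma \ref{lem:second}, $\Psi^{[\ell]}(f)$ has mean
$\mu(f)$ and variance at most $\mu(f^2)/\ell$. Hence $\Psi^{[\ell]}\to\mu$
vaguely, almost surely, as $\ell\to\infty$ through the squares.

For $\mathbf z\in U_m$, the image of $w(A)\,dA$ under the surjection
$A\mapsto(\langle A,v(z_i)\rangle)_{i\le m}$ has a density
$p(\mathbf z,\cdot)$. It is jointly continuous, and its support is bounded
locally uniformly in $\mathbf z$. A change of variables gives
\[
 V_\ell=(\Psi^{[\ell]})^{\otimes m}(\phi_\ell),\qquad
 \phi_\ell(\mathbf z,\mathbf t)
 =\int\phi(\mathbf z,\mathbf s)\,p(\mathbf z,\mathbf s/\ell-\mathbf t)\,d\mathbf s\,.
\]
The $\phi_\ell$ vanish outside a common compact set and converge uniformly to
$p(\mathbf z,-\mathbf t)\int\phi(\mathbf z,\mathbf s)\,d\mathbf s$. Therefore
$V_\ell\to\mu^{\otimes m}(\phi)$ almost surely along the squares.

By Lemma \ref{lem:shear} and concavity,
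$\E\min\{V(\Psi),a\}\le\E\min\{V_\ell,a\}$ for each $a>0$. Letting
$\ell\to\infty$ and then $a\to\infty$ shows that $V(\Psi)$ is integrable. The
$V_\ell$ are averages of variables distributed as $V(\Psi)$, so they are
uniformly integrable and have mean $\E V(\Psi)$. Thus
$\E V(\Psi)=\mu^{\otimes m}(\phi)$.
\end{proof}

Fix $x>0$ and put $\lambda=x^2$. The number $s=x^2a_T^2T^k$ does not depend on
$T$. Let
\[
 \Omega=\{|y|\le1,\ 0<2u\tau\le s\},\qquad N=\Psi(\Omega).
\]
Then $\mu(\Omega)=\lambda$ and $\mu(\partial\Omega)=0$, and under the
normalised restriction of $\mu$ to $\Omega$ the coordinate $y$ is uniform in
$B^k$. A point of $\Psi_T$ with $\tau>0$ gives a profile of squared radius
$T^{-k}\tau(2u-\tau T^{-k})$, where the last factor is at least $\rho$. Hence
the region giving observed profiles of radius at most $xa_T$ differs from
$\Omega$ by a set of vanishing intensity. Along the subsequence defining
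$\Psi$ we obtain
\begin{equation}
 \label{eq:void}
 G_T(x)\to1-\P(N=0).
\end{equation}

\section{Behaviour of the smallest section radius}
\label{sec:results}

Since $G_T$ is monotone and $H_{2,2}$ is a continuous distribution function,
the upper limit and the supremum over $x$ in the definition of $\Delta_{n,k}$
may be interchanged. By (\ref{eq:trunc}) and (\ref{eq:void}), the upper bounds
below thus reduce to bounds on $|\P(N=0)-e^{-\lambda}|$ for regular systems.
We begin with a result for all $n$ and $k$.

\begin{theorem}
 \label{th:all}
 Let $X$ be admissible and let $q$ be given by \textup{(\ref{eq:q})}. Then,
 for all $x>0$,
 \[
  \limsup_{T\to\infty}|G_T(x)-H_{2,2}(x)|\le\frac{x^{2q}}{q!}\,,\qquad
  \liminf_{T\to\infty}G_T(x)\ge\frac{x^2}{1+x^2}\,.
 \]
 If $r\ge2$, then $\Delta_{n,k}\le2\cdot0.76^{\,q}$.
\end{theorem}

\begin{proof}
We claim that almost surely any $q$ or fewer points of $\Psi$ have linearly
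independent matrices $v(z)$. For two points this holds because their
$y$-coordinates differ. This settles $r=1$. For $r\ge2$, consider a minimal
dependent family of $m+1$ points, where $2\le m<q$. Its first $m$ points lie in
$U_m\times\R^m$. A combination of their matrices with nonzero coefficients
equals the last matrix and so has rank one. By Lemmas \ref{lem:secant} and
\ref{lem:moments}, the mean number of such $m$-tuples is zero. This proves the
claim.

Lemma \ref{lem:moments} now gives
\begin{equation}
 \label{eq:factorial}
 \E\binom Nm=\frac{\lambda^m}{m!}\,,\qquad m\le q.
\end{equation}
By the Bonferroni inequalities, $\P(N=0)$ lies between the partial sums of
orders $q-1$ and $q$ of $\sum(-\lambda)^m/m!$. So does $e^{-\lambda}$, and the
first assertion follows. The second follows from
$\P(N>0)\ge(\E N)^2/\E N^2$.

If $\lambda\le0.275q$, then $\lambda^q/q!\le(0.275e)^q\le0.75^q$. For larger
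$\lambda$, monotonicity shows that both $\P(N=0)$ and $e^{-\lambda}$ lie
between $0$ and $e^{-0.275q}+0.75^q\le2\cdot0.76^q$.
\end{proof}

In particular $a_T$ is the correct scale for every admissible system: the laws
of $W_T/a_T$ are asymptotically tight, and each limit law $H$ satisfies
$H(x)\sim x^2$ as $x\downarrow0$.

For hyperplane sections, dependent triples and quadruples can occur. The next
theorem determines their largest possible effect.

\begin{theorem}
 \label{th:hyper}
 There is an absolute constant $C$ such that
 \[
  n^{-C}\theta^n\le\Delta_{n,n-1}\le n^C\theta^n,\qquad n\ge2.
 \]
 The lower bound holds already for the spheres of radius $1/2$ centred on a
 uniform random translate of $\mathbb Z^n$. For this packing and $k=n-1$,
 \begin{equation}
  \label{eq:lattice}
  \liminf_{T\to\infty}\,\bigl(G_T(x)-H_{2,2}(x)\bigr)
  \ge\frac{2^{-n}x^4}{24}-\frac{x^6}6\,.
 \end{equation}
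\end{theorem}

\begin{proof}
Now $k=n-1$ and $v(z)=\pm(y,1)$. Let $Y\subset B^k$ be the set of the $N$
distinct $y$-coordinates of the points of $\Psi$ in $\Omega$. By Lemma
\ref{lem:moments}, for $m\le k+1$ and any measurable family $\mathcal A$ of
$m$-sets,
\begin{equation}
 \label{eq:mean}
 \E\,\#\{I\subset Y:\ I\text{ independent},\ I\in\mathcal A\}
 =\frac{\lambda^m}{m!}\,\P(\{y_1,\ldots,y_m\}\in\mathcal A),
\end{equation}
with $y_i$ as in Lemma \ref{lem:random}. Until the last paragraph of the
proof, $k$ is large and $C$ denotes various absolute constants.

\emph{The sieve.} Put $m_0=\lceil0.95k\rceil$ and
$e_d=\E[\,|\chi|\,\one\{\rk Y=d\}]$. Consider $\sum_{m\le m_0}(-1)^mS_m$. By
(\ref{eq:mean}) its mean is within $\lambda^{m_0}/m_0!$ of $e^{-\lambda}$. It
equals $1$ if $N=0$, equals $0$ if $N=1$, and equals $(-1)^d|\chi|$ if
$\rk Y=d<m_0$. If $\rk Y\ge m_0$, its modulus is at most $S_{m_0}$, by Lemma
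\ref{lem:chi}(a) applied to the matroid truncated at rank $m_0$. Hence
\begin{equation}
 \label{eq:sieve}
 \Bigl|\P(N=0)-e^{-\lambda}+\sum_{d=2}^{m_0-1}(-1)^de_d\Bigr|
 \le\frac{2\lambda^{m_0}}{m_0!}\,.
\end{equation}
In estimating $e_d$ we may assume that $Y$ has no coloop, so that $N>d$. Put
$d_0=t_0L$, with $t_0$ and $L$ from Lemmas \ref{lem:corank} and
\ref{lem:random}.

\emph{Case I, $2\le d\le d_0$.} A subset of size $d+1$ and rank $d$ contains a
circuit. By Lemma \ref{lem:circuit}(a) it contains a basis with
$D\le\theta^2$, and with $D\le1/4$ if $d=2$. By Lemmas \ref{lem:chi}(a) and
\ref{lem:count}, $|\chi|$ is at most $d+1$ times the number of such bases. So
(\ref{eq:mean}) and Lemma \ref{lem:random}(a) give
\begin{equation}
 \label{eq:low}
 e_2\le k^C\lambda^22^{-k},\qquad e_d\le k^C\lambda^d\theta^k\quad(d\le d_0).
\end{equation}

\emph{Case II, $d_0<d<m_0$.} Call $\{y_1,\ldots,y_d\}$ degenerate if
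$|\sum c_iy_i|^2\le|c|^2/L$ for some $c\ne0$, or if it has a subset of at most
$d_0$ points with $D\le\theta^4$. By Lemma \ref{lem:random}(a) and (c), $d$
independent uniform points are degenerate with probability at most
$k^C\theta^{2k}$.

Let $t=\min\{t_0,N-d\}$. We claim that every $Y'\subset Y$ of size $d+t$ and
rank $d$ contains a degenerate basis. Fix a basis of $Y'$. Each of the $t$
other points forms a unique circuit with points of this basis. If one of these
circuits has more than $L$ points, extend the subset given by Lemma
\ref{lem:circuit}(b) to a basis of $Y'$; this basis is degenerate. Otherwise
the union $Y''$ of the $t$ circuits has at most $d_0<d$ points. The basis
points outside $Y''$ are coloops of $Y'$. Hence $Y'\ne Y$, and so $t=t_0$.
Since $|Y''|=\rk Y''+t_0$, Lemma \ref{lem:corank} gives a basis of $Y''$ with
$D\le\theta^4$. Extending it to a basis of $Y'$ proves the claim.

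Lemmas \ref{lem:chi}(a) and \ref{lem:count} and formula (\ref{eq:mean}) now
yield
\begin{equation}
 \label{eq:high}
 e_d\le k^C\theta^{2k}\,\frac{\lambda^d}{d!}\qquad(d_0<d<m_0).
\end{equation}

\emph{The upper bound.} Let $\lambda_*=k\log(1/\theta)<0.262k$. For
$\lambda\le\lambda_*$ we have $e^\lambda\le\theta^{-k}$ and
\[
 \frac{\lambda^{m_0}}{m_0!}\le\Bigl(\frac{e\lambda_*}{m_0}\Bigr)^{m_0}
 \le(3/4)^{0.95k}\le\theta^k.
\]
So (\ref{eq:sieve})--(\ref{eq:high}) give
$|\P(N=0)-e^{-\lambda}|\le k^C\theta^k$. For $\lambda>\lambda_*$, monotonicity
shows that both terms lie between $0$ and $(k^C+1)\theta^k$.

\emph{The lower bound.} Let $X$ be the lattice packing, which is regular and
ergodic. In the coordinates $p=(y,\tau)$, the points of $\Psi_T$ with $\nu=1$
form the part of an affine lattice lying in $\{\tau<T^k/2\}$. By Skorokhod's
representation we may assume that $\Psi_T\to\Psi$ almost surely along the
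subsequence. It follows that the points of $\Psi$ with $\nu=1$ are closed under
the operation $p_1+p_2-p_3$. The corresponding part of $\Omega$ is the cylinder
$\Omega^+=B^k\times(0,s]$, on which $\mu$ is uniform with mass $\lambda/2$.

Let $P$ count the ordered triples of points of $\Psi$ in $\Omega^+$ that have
affinely independent $y$-coordinates and satisfy $p_1+p_2-p_3\in\Omega^+$. By
Lemma \ref{lem:moments},
\[
 \E P=(\lambda/2)^3\cdot\tfrac23\,\pi_k\,,
\]
where the factor $2/3$ comes from the $\tau$-coordinate. If $\rk Y\ge4$, each
such triple extends to an independent quadruple in $\Omega$. The same lemma
therefore gives $\E[P\,\one\{\rk Y\ge4\}]\le\lambda\E P$. If $\rk Y=3$ and
$P>0$, then $Y$ contains a parallelogram, and Lemma \ref{lem:chi}(b) gives
$|\chi|\ge S_3/4\ge P/24$. Hence, for $\lambda\le1/2$,
\[
 e_3\ge\tfrac1{48}\,\E P\ge k^{-8}\lambda^3\theta^k
\]
by Lemma \ref{lem:random}(b). From (\ref{eq:sieve})--(\ref{eq:high}) we get
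\[
 \P(N=0)-e^{-\lambda}\ge k^{-8}\lambda^3\theta^k-k^C\lambda^22^{-k}
 -k^C\lambda^4\theta^k-2\lambda^{m_0}.
\]
With $\lambda=k^{-C-9}$ the first term dominates. This proves the lower bound
for large $n$.

Finally let $n\ge2$ be arbitrary. Since $\Omega^+$ is convex, the pairs
$(p,p')\in(\Omega^+)^2$ with $2p'-p\in\Omega^+$ have $\mu^{\otimes2}$-measure
$2^{-n}\lambda^2/4$. Each such pair of distinct points of $\Psi$ forces
$N\ge3$, and $\binom{N-1}2\ge N(N-1)/6$ for $N\ge3$. By (\ref{eq:factorial})
and Lemma \ref{lem:moments},
\[
 \P(N=0)=1-\lambda+\frac{\lambda^2}2-\E\Bigl[\binom{N-1}2\one\{N\ge3\}\Bigr]
 \le e^{-\lambda}+\frac{\lambda^3}6-\frac{2^{-n}\lambda^2}{24}\,.
\]
This is (\ref{eq:lattice}). In particular $0<\Delta_{n,n-1}\le1$ for every
$n$, so the finitely many small dimensions are covered by increasing $C$.
\end{proof}

It remains to consider the radius distributions excluded by admissibility.
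They include all those for which the exponent $\beta$ of \cite{km} is less than
two. For none of them, and in no dimension, is there a nontrivial bound valid
for all ergodic systems.

\begin{theorem}
 \label{th:moment}
 Let $r=1$, $M_1<\infty$ and $M_{-1}=\infty$. There is a stationary ergodic
 system with Poisson centres and radius distribution $F$ for which the
 Kolmogorov distance between $W_T$ and the minimum of $\lceil m_T\rceil$
 independent variables with law $F^{(1)}$ tends to one.
\end{theorem}

\begin{proof}
By (\ref{eq:wicksell}) and Fatou's lemma, $F^{(1)}(t)/t^2\to\infty$ as
$t\downarrow0$. So there are $t_T>0$ with $T^kt_T^2\to0$ and
$T^kF^{(1)}(t_T)\to\infty$. The independent minimum is at most $t_T$ with
probability tending to one. We construct $X$ with $\P(W_T\le t_T)\to0$.

For $j\ge1$ take independent Boolean models $\Xi_j$ of balls with radius $L_j$
and intensity $2^{-j}/(\kappa_nL_j^n)$. The level of a point of $\R^n$ is the
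largest $j$ for which it lies in $\Xi_j$, or zero if there is none. A fixed
point has level at least $j$ with probability $p_j$, where $p_0=1$ and
$p_j=1-\exp(-2^{1-j})$ for $j\ge1$, whatever the $L_j$ are. Take an independent
Poisson process of centres. Give a centre of level $j$ the radius $F^{-1}(U)$,
with $U$ chosen independently and uniformly in $(p_{j+1},p_j)$. The radius
distribution is then $F$. The system is ergodic, being a factor of a stationary
marked Poisson process.

Put $u_j=F^{-1}(p_{j+1})>0$. Choose integers $j(T)\to\infty$ so slowly that
$T^kt_T^2/u_{j(T)}\to0$. Then choose the $L_i$ so that $L_i\ge T+u_0$ whenever
$j(T)<i$. Spheres of level at most $j(T)$ have radius at least $u_{j(T)}$. The
mean number of their observed profiles of radius at most $t_T$ is therefore
$O(T^kt_T^2/u_{j(T)})=o(1)$. A sphere of higher level has radius at most $u_0$,
so it is observed only if its centre lies in $(T+u_0)B^n$. This ball meets some
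$\Xi_i$ with $i>j(T)$ with probability at most
$\sum_{i>j(T)}2^{n-i}=o(1)$.
\end{proof}

We do not know whether $\Delta_{n,k}$ is ever positive for $r\ge2$. However,
$q\ge n$ in that case and $0.76<\theta$, so Theorems \ref{th:all} and
\ref{th:hyper} determine the worst case over all section dimensions.

\begin{corollary}
 For all sufficiently large $n$, the maximum of $\Delta_{n,k}$ over
 $1\le k\le n-1$ is attained only at $k=n-1$, and
 \[
  \lim_{n\to\infty}\Bigl(\max_{1\le k\le n-1}\Delta_{n,k}\Bigr)^{1/n}
  =\frac4{3\sqrt3}\,.
 \]
\end{corollary}

\end{document}
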